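\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rn}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\loss}{\mathrm{loss}^{0\text{-}1}}
\newcommand{\bW}{\mathbf{W}}

\title{On Fast Generalization of Temporal Graph Learning Algorithms:\\ Long Histories at Polylogarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal graph learning (TGL) methods summarize past interactions with a graph neural network (GNN), a recurrent network (RNN), or memory blocks. Cong, Kang, Tong and Mahdavi stated an error bound for these three families of order $\sqrt{\mathrm{FLA}/N}$, where FLA is the feature-label alignment of $N$ examples. It requires width of order $N^2$ and grows exponentially with the number $L$ of layers or steps. We prove a bound of order $\mathrm{FLA}/N$, with no $\log N$ factor, for arbitrarily dependent data. For dense Gaussian RNNs below an explicit threshold, which includes the default ReLU and tanh models, the constant is independent of $L$ and the width is polylogarithmic in both $N$ and $L$. For the memory-based method we analyze the actual stop-gradient dynamics, in which stored memories come from outdated weights. There we obtain the same rate, at polylogarithmic width for ReLU. Lower bounds show that the rate and the RNN threshold are optimal. We also show that the earlier statement needs a correction of its scaling.
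\end{abstract}

\section{Introduction}

A temporal graph records who interacted with whom and when. To predict from it, a model must compress a history that keeps growing. TGAT~\cite{tgat} does this by message passing, CAW~\cite{caw} by running an RNN along sampled events, and JODIE~\cite{jodie} by keeping one memory vector per node. A basic theoretical question is how much a long history costs in samples and in network width.

Cong et al.~\cite{cong} studied this question for one-pass stochastic gradient descent (SGD). Their main theorem states that, at width $m\gtrsim (N^2/L^2)\log(1/\delta)$, the expected 0-1 error is at most
\begin{equation}\label{eq:old}
\mathcal O\Big(C_{\rm arch}\sqrt{\mathrm{FLA}/N}\Big)+\mathcal O\Big(\sqrt{\log(1/\delta)/N}\Big)+\Delta,
\qquad \mathrm{FLA}=y^\top(JJ^\top)^{-1}y .
\end{equation}
Here $J$ collects the gradients at initialization and $\Delta$ measures non-stationarity. For a $\rho$-Lipschitz activation and aggregation weights with row sums at most $\tau$, the factor $C_{\rm arch}$ is $L((1+3\rho)\tau)^{L-1}$ for GNNs, $L(1+3\rho/\sqrt2)^{L-1}$ for RNNs, and $4\rho$ for the memory-based method.

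Two obstacles stand in the way of a sharp result. First, the recurrent map is not a contraction: for $\rho=1$, the scaled recurrent matrix of the RNN has spectral norm about $\sqrt2$. Gaussian conditioning gives better estimates, but only while the history is shorter than the width. Second, memory blocks are written with earlier weights, and the gradient ignores this dependence. The resulting change in the memory has the same order as the change in the weights, so it cannot be discarded as a second-order error. We overcome both obstacles.

\paragraph{Contributions.}
\begin{itemize}
\item (\emph{Rate}) Theorem~\ref{thm:main} replaces \eqref{eq:old} by $\mathcal O((G^2R^2+\log(1/\delta))/N)+\Delta$, where $R^2\le\mathrm{FLA}$ and $G=\mathcal O(C_{\rm arch})$. The step size does not depend on $R$, and $JJ^\top$ may be singular.
\item (\emph{Long histories}) For the default RNN, $G$ is a constant and the width depends on $N$ and $L$ only through $R$ and logarithms. The same holds for the ReLU memory-based method with its stale memories. Histories may therefore be far longer than the width.
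\item (\emph{Optimality}) Theorem~\ref{thm:lower} gives matching lower bounds for every learner. It also shows that exponential dependence on the history length is unavoidable above explicit thresholds.
\end{itemize}
We keep the networks and the initialization of \cite{cong}. We change the step size and restore, inside the loss, the output factor $\sqrt m$ of Cao and Gu~\cite{caogu}. Some change is necessary, because \eqref{eq:old} fails with the scaling stated in \cite{cong} (Proposition~\ref{prop:counter}).

\section{Related works and preliminaries}

\noindent\textbf{Feed-forward networks.}
Alignment bounds of order $N^{-1/2}$ go back to \cite{arora,caogu}. For i.i.d.\ data with a tangent margin, SGD attains error $\widetilde{\mathcal O}(1/N)$ at polylogarithmic width for shallow~\cite{ji} and deep~\cite{chen} ReLU networks. Li et al.~\cite{li} obtain a fast rate for full-batch training of deep networks. The fast rate and the width exponent $8$ for ReLU are thus known in that setting. The results for deep networks use independent layers and need width polynomial in the depth.

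\noindent\textbf{Recurrent networks.}
Building on \cite{als,al}, Wang et al.~\cite{wang} prove an $\widetilde{\mathcal O}(1/N)$ alignment bound for a critically initialized ReLU RNN. They assume i.i.d.\ data and width polynomial in $N$, $L$ and $1/\delta$. Cayci and Eryilmaz~\cite{cayci} bound the training error at width logarithmic in $N$ and polynomial in $L$, and identify a cutoff between short and long memory. Their recurrent matrix is diagonal and their activation is smooth. Miller and Hardt~\cite{miller} truncate recurrent models that contract at every step. Lam et al.~\cite{lam} derive an infinite-width limit for online training with truncated gradients, in a model with averaged feedback. We know of no earlier guarantee for dense Gaussian recurrences at width polylogarithmic in the history length. Our RNN threshold is the edge of chaos predicted by mean-field theory~\cite{scs,poole}.

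\noindent\textbf{Borrowed tools.}
Our optimization argument is the perceptron proof with slack~\cite{novikoff,fs}. Its connection to logistic regression with large steps is developed in \cite{wu,tyurin}. Conditioning a Gaussian matrix on adaptive queries is the technique of \cite{bolthausen,bm,yang}. Nets over small groups of coordinates and the counting of changed ReLU signs come from \cite{als}. Near-orthogonality of backward signals from different depths appears in \cite{al,wang}. The new steps are a stability argument that is uniform along the history (Lemmas~\ref{lem:contract} and~\ref{lem:shadow}) and the control of stale memories (Appendix~\ref{app:memory}).

\section{Fast generalization of temporal graph learning methods}

Section~\ref{sec:setting} fixes the models, Section~\ref{sec:results} states the bounds, and Section~\ref{sec:discussion} explains their scope.

\subsection{Problem setting}\label{sec:setting}

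The examples $(X_i,y_i)_{i\le N}$, with $y_i\in\{\pm1\}$, form an arbitrary random process that is independent of the initialization. Let $\mathcal D_1^{i}$ denote the first $i$ examples. All weights, including the output vector $w\in\R^m$ and the untrained embedding $W^{(0)}$, start with independent $\mathcal N(0,1/m)$ entries. The flag $\alpha\in\{0,1\}$ switches on residual connections.

\noindent\textbf{GNN-based method.} The output is $f=w^\top h^{(L-1)}_{\rm root}$, where
\[
h_j^{(1)}=\sigma\Big(W^{(1)}\sum\nolimits_kP_{jk}x_k\Big),\qquad
h_j^{(\ell)}=\sigma\Big(W^{(\ell)}\sum\nolimits_kP_{jk}h_k^{(\ell-1)}\Big)+\alpha h_j^{(\ell-1)}.
\]

\noindent\textbf{RNN-based method.} For events $x_1,\dots,x_{L-1}$, the output is $f=w^\top h_{L-1}$, where $h_0=0$ and
\[
h_\ell=\sigma\big(\kappa(W^{(1)}h_{\ell-1}+W^{(2)}W^{(0)}x_\ell)\big)+\alpha h_{\ell-1},\qquad \kappa=1/\sqrt2 .
\]

\noindent\textbf{Memory-based method.} Node $j$ starts with memory $W^{(0)}x_j$. When a node with memory $h'$ meets a node with memory $h''$ along an edge with feature $x$, it stores
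\[
h=\sigma\big(\kappa(W^{(1)}h'+W^{(2)}h''+W^{(3)}x)\big),\qquad\kappa=1/\sqrt3 .
\]
Each write uses the current weights and is never recomputed. The input $X_i$ consists of the interactions since the previous SGD step. One of their writes carries the label, and its output is $f=w^\top h$. Gradients treat $h'$ and $h''$ as constants.

\noindent\textbf{Training.} With $\psi(z)=\log(1+e^{-z})$, SGD computes
\begin{equation}\label{eq:sgd}
\theta_i=\theta_{i-1}-\eta\,\nabla_\theta\,\psi\big(\sqrt m\,y_if_i(\theta_{i-1})\big)
\end{equation}
and returns a uniformly random $\widetilde\theta\in\{\theta_0,\dots,\theta_{N-1}\}$. We put $\loss_i(\theta)=\mathbf 1\{y_if_i(\theta)\le0\}$, evaluated with the stored memories where there are any. The \emph{frozen run} is the computation with $\eta=0$. Its outputs are $f_i^0$, and its gradients $\phi_i$ are the rows of $J$.

Let $n\ge N$ be a deterministic bound on the total number of hidden vectors computed. One can take $n=NL|\mathcal V|$ for a GNN on node set $\mathcal V$, $n=NL$ for the RNN, and a bound on the number of writes for the memory-based method. Set
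\[
\Lambda=\log(nm/\delta).
\]

\subsection{Assumptions and main results}\label{sec:results}

\begin{assumption}\label{as:data}
Node, event and edge features have norm at most $1$. The matrix $P$ is nonnegative, with row sums at most $\tau$.
\end{assumption}

\begin{assumption}\label{as:act}
The activation is $\rho$-Lipschitz, $\sigma(0)=0$, and one of the following holds.
\begin{itemize}
\item[\rm(S)] $\sigma'$ is $\beta\sqrt m$-Lipschitz. We then put $\bar\rho=\rho$ and $p=4$.
\item[\rm(R)] $\sigma(z)=\rho\max(z,sz)$ with $0\le s<1$ and $\sigma'(0):=\rho s$. The events, edge features and aggregates $\sum_kP_{jk}x_k$ have norm at least $\nu>0$. We then put $\bar\rho=\rho\sqrt{(1+s^2)/2}$ and $p=8$.
\end{itemize}
\end{assumption}

This covers ReLU, LeakyReLU, tanh and the centered sigmoid, as well as rescaled activations such as $\tanh(\sqrt m z)/\sqrt m$. Constants $c,C,C_1,C_2$ depend only on $\rho,\tau,\beta,s,\nu$. The next assumption is the part of the discrepancy condition of \cite{cong,km} that we need. Expectations are also conditional on the initialization.

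\begin{assumption}\label{as:drift}
Almost surely,
\[
\frac1N\sum_{i=1}^N\E[\loss_N(\theta_{i-1})\mid\mathcal D_1^{N-1}]\le\frac1N\sum_{i=1}^N\E[\loss_i(\theta_{i-1})\mid\mathcal D_1^{i-1}]+\Delta .
\]
\end{assumption}

\begin{definition}\label{def:R}
For $G>0$, the \emph{soft alignment} is
\[
R^2=\min_{\vartheta}\Big\{\|\vartheta\|^2+G^{-2}\sum\nolimits_{i=1}^N\big(1-y_i\langle\phi_i,\vartheta\rangle\big)_+^2\Big\}.
\]
\end{definition}

Dropping the positive part gives $R^2\le y^\top(JJ^\top+G^2I)^{-1}y$. Hence $R^2\le N/G^2$, and $R^2\le\mathrm{FLA}$ whenever FLA is defined. Define the \emph{gain}
\[
\gamma=\alpha+\bar\rho\tau\ \ \text{(GNN)},\qquad
\gamma=\alpha+\bar\rho/\sqrt2\ \ \text{(RNN)},\qquad
\gamma=2\bar\rho/\sqrt3\ \ \text{(memory)}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:drift}, there are constants $C_1,C_2$ with the following property. Let $\delta\in(0,1/e]$ and choose a row of this table that applies to the model.
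\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline
& Method & $G^2$ & $m^\star(R)$\\ \hline
1& GNN & $C_1L\gamma^{2(L-1)}$ & $C_2^L(1+R)^p\Lambda^5$\\
2& RNN, $\gamma<1$ & $C_1$ & $C_2(1+R)^p\Lambda^5$\\
3& RNN, $\gamma\ge1$ & $C_1L^4\gamma^{2(L-1)}$ & $C_2^L(1+R)^p\Lambda^5$\\
4& Memory, $\gamma<1$ & $C_1$ & $(C_2(1+R)\Lambda)^{C_2}$\\
5& Memory, $\gamma<\sqrt2$ & $C_1$ & $C_2\big(n(1+R)^2+(1+R)^p\big)\Lambda^5$\\ \hline
\end{tabular}
\end{center}
Run \eqref{eq:sgd} with $\eta=8(1+G)\Lambda/(mG^2)$. With probability at least $1-\delta$ over the initialization and the data, the condition $m\ge m^\star(R)$ implies
\begin{gather}
\sum\nolimits_{i=1}^N\loss_i(\theta_{i-1})\le80\,G^2R^2,\label{eq:mistakes}\\
\E[\loss_N(\widetilde\theta)\mid\mathcal D_1^{N-1}]\le\frac{160\,G^2R^2+2\log(2/\delta)}{N}+\Delta.\label{eq:risk}
\end{gather}
Assumption~\ref{as:drift} is not needed for \eqref{eq:mistakes}.
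\end{theorem}

Since $R$ is computed at finite width, one should check that the width condition can hold for small $m$. The following instance shows that it can, whatever the histories contain.

\begin{corollary}\label{cor}
Consider the ReLU RNN with $\alpha=0$, or the ReLU memory-based method, under Assumptions~\ref{as:data} and~\ref{as:act} with $\rho=1$. Suppose a fixed unit vector $x^\star$ satisfies $y_i\langle x^\star,x_i^{\rm last}\rangle\ge\mu>0$ for all $i$, where $x_i^{\rm last}$ is the last event or the labelled edge feature. If $m\ge(C\Lambda/\mu)^C$, then with probability at least $1-\delta$ SGD makes at most $C/\mu^2$ mistakes.
\end{corollary}

\begin{theorem}\label{thm:lower}
Let $\alpha=0$ and $\sigma(z)=\rho\max(z,sz)$ with $0\le s\le1$. Define $\Gamma^2$ to be
\begin{itemize}
\item[\rm(i)] $L\gamma^{2(L-1)}$ for the GNN with $s=1$;
\item[\rm(ii)] $\max\{1,\gamma^{2(L-1)}\}$ for the RNN;
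\item[\rm(iii)] $1$ for the memory-based method;
\item[\rm(iv)] $(\gamma^2/2)^T$ for the memory-based method with $s=1$ and $T$ interactions per example.
\end{itemize}
For every $1\le k\le N$ there is a family of i.i.d.\ data distributions, with features in $\R^{k+2}$ and $\Delta=0$, that has two properties. With probability tending to $1$ as $m\to\infty$, every sample from the family has $R^2\le Ck/\Gamma^2$. Yet every learner, given $N$ examples and the initialization, has expected error at least $k/(8N)$ on some member of the family.
\end{theorem}

\subsection{Discussion: insights and limitations}\label{sec:discussion}

\paragraph{Dependency on the sample size.}
For $\rho,\tau\ge1$, every row has $G=\mathcal O(C_{\rm arch})$. The error is at most $1$ and $\min(1,x)\le\sqrt x$, so \eqref{eq:risk} implies a bound of the form \eqref{eq:old}. By Theorem~\ref{thm:lower}, the coefficient of $R^2/N$ cannot be smaller than $c\Gamma^2$. The leading term is therefore optimal up to constants in rows 2, 4 and 5, and in row 1 for linear activations without residual connections.

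\paragraph{Dependency on the history.}
Without residual connections, the RNN has $\gamma=1/2$ for ReLU and $\gamma=1/\sqrt2$ for tanh. The factor $L(1+3/\sqrt2)^{L-1}$ in \eqref{eq:old} then disappears. For ReLU and LeakyReLU of any scale, $\gamma=1$ is the exact threshold: the optimal coefficient is bounded below the threshold and equals $\gamma^{2L}$, up to polynomial factors, above it. For the memory-based method, ReLU and the centered sigmoid fall under row 4, and tanh under row 5. By Theorem~\ref{thm:lower}(iv), no history-independent coefficient is possible in general once $\gamma>\sqrt2$.

\paragraph{Limitations.}
The alignment $R$ may itself grow with $L$, for instance when labels depend on old events. Assumption~\ref{as:act} is stronger than Lipschitz continuity. Rows 1 and 3 need width exponential in $L$, so at $\gamma=1$ they do not supersede the polynomial dependence on $L$ in \cite{wang}. Row 5 needs width nearly linear in $n$, and the exponent in row 4 is not optimized. When $R$ is a large power of $N$, our widths can exceed $N^2$. We do not claim optimality for $\alpha=1$.

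\section{Conclusion}
One-pass SGD on the three basic TGL models makes $\mathcal O(G^2R^2)$ mistakes. For recurrent and memory-based models with gain below one, and for a given alignment, a long history leaves this bound unchanged and costs only logarithmic factors in width. Whether polylogarithmic width suffices for the memory-based method when $1\le\gamma<\sqrt2$ remains open.

\appendix
\bigskip
\noindent\textbf{Organization.} Appendix~\ref{app:common} develops the tools shared by all three models. Appendices~\ref{app:gnn} and~\ref{app:memory} prove Theorem~\ref{thm:main} and Corollary~\ref{cor}. Appendix~\ref{app:lower} contains the lower bounds and the counterexample to \eqref{eq:old}.

\section{Common framework}\label{app:common}

\subsection{Proof sketch}
\begin{itemize}
\item Lemma~\ref{lem:perceptron} reduces the theorem to two approximation properties of each SGD step.
\item Lemmas~\ref{lem:query} and~\ref{lem:ref} build a reference trajectory. Each of its states uses few products with the weight matrix, however long the history is.
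\item Lemma~\ref{lem:contract} shows that a constant number of steps contracts all directions near this trajectory. Lemma~\ref{lem:shadow} deduces that every run with slightly perturbed weights stays near it.
\item For GNNs and RNNs this makes the gradient stable. For the memory-based method we also show that the change in the stored memories is almost invisible at the output.
\end{itemize}

\subsection{Notation}

\noindent\textbf{Constants.} We call rows 2 and 4 \emph{contracting}. In these rows a hidden vector has at most $b$ parents, with $b=1$ and $b=2$ respectively, and $\gamma=b\kappa\bar\rho<1$. The symbol $S\ge1$ stands for a constant $C$ in rows 2, 4 and 5, and for $C^L$ in rows 1 and 3. Like $C$, it may grow from line to line. We choose $C_2$ last, and we may assume $m\ge m^\star(0)$. Put $\chi=1$ in case (S) and $\chi=1/3$ in case (R), so that $p=2+2/\chi$.

\noindent\textbf{Probability.} We condition on all the data, except in the martingale argument of Appendix~\ref{app:gnn}. An event is \emph{likely} if it fails with probability at most $Ce^{-6\Lambda}$. We use at most $C(nm)^4$ likely events, and none involves $R$. They hold together with probability at least $1-\delta/2$, and we work on their intersection.

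We use Gaussian concentration, Bernstein's inequality and volumetric bounds for nets~\cite{vershynin}. We also use that a $k\times r$ matrix with independent $\mathcal N(0,1/m)$ entries satisfies, with probability at least $1-2e^{-mt^2/2}$,
\begin{equation}\label{eq:sv}
(\sqrt k-\sqrt r)/\sqrt m-t\le s_{\min}\le s_{\max}\le(\sqrt k+\sqrt r)/\sqrt m+t .
\end{equation}
Weights without a time index are the initial ones. It is likely that all $m\times m$ weights have norm at most $3$, that $\|w\|\le2$, and that $W^{(0)}$ changes the norm of each input by a factor of at most $2$. We condition on $W^{(0)}$. For an $m\times m$ matrix $B$ and a vector $h$, both independent of $w$, it is likely that
\begin{equation}\label{eq:flat}
\|B^\top w\|_\infty+\Big|\|B^\top w\|-\|B\|_F/\sqrt m\Big|\le C\|B\|\sqrt{\Lambda/m},\qquad
\sqrt m\,|w^\top h|\le4\sqrt\Lambda\,\|h\|.
\end{equation}

\noindent\textbf{Cells.} A \emph{cell} $v$ is one application of $\sigma$ to a vector. Cells are ordered as they are computed. After expanding the residual sums, the frozen run of each model has the form
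\[
z_v=W_va_v,\qquad a_v=\xi_v+\sum\nolimits_{u<v}M_{vu}\sigma(z_u),\qquad f_i^0=w^\top O_i\sigma(z).
\]
For the GNN, $W_v$ is the matrix of the layer of $v$. For the other models, $W_v=W$ is the horizontal concatenation of the trained hidden matrices, and $a_v$ is $\kappa$ times the stacked inputs. The external inputs $\xi_v$ and the matrices $M_{vu}$ are deterministic, and it is likely that $\|\xi_v\|,\|W_v\xi_v\|\le C$. The map $O_i$ sums at most $L$ cells. It selects a single cell when there is no residual connection.

Let $\bW=\operatorname{diag}(W_v)$ and $A=\bW M$, so that $z=\bW\xi+A\sigma(z)$. For block vectors and block matrices put
\[
\|x\|_*=\max_v\|x_v\|,\qquad\rn{B}=\max_v\sum\nolimits_u\|B_{vu}\|.
\]
The second norm is submultiplicative, and $\|Bx\|_*\le\rn B\|x\|_*$. The matrix $A$ is strictly lower block triangular and involves only $m\times m$ weights. Thus $\rn A,\rn M,\rn{O_i}\le S$.

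Finally, $D(z)=\operatorname{diag}\sigma'(z)$, and $D(z,z')=\int_0^1D(z'+t(z-z'))\,dt$. Then $\sigma(z)-\sigma(z')=D(z,z')(z-z')$.

\subsection{Useful lemmas}

Let $\tilde f_i$ and $\tilde\phi_i$ be the output and the gradient of the output that SGD uses at step $i$. Put
\[
\lambda=8(1+G)\Lambda,\qquad\omega_R=18\lambda R/\sqrt m,\qquad q_i=\big(1+e^{\sqrt my_i\tilde f_i}\big)^{-1},\qquad Q_t=\sum\nolimits_{i\le t}q_i .
\]
The update \eqref{eq:sgd} reads
\begin{equation}\label{eq:update}
\theta_t-\theta_0=\frac{\lambda}{G^2\sqrt m}\,g_t,\qquad g_t=\sum\nolimits_{i\le t}q_iy_i\tilde\phi_i .
\end{equation}
Call step $i$ \emph{good} if
\begin{equation}\label{eq:good}
\|\tilde\phi_i-\phi_i\|\le\frac1{2R},\qquad
\big|\tilde f_i-f_i^0-\langle\tilde\phi_i,\theta_{i-1}-\theta_0\rangle\big|\le\frac{\omega_R}{36R}=\frac{\lambda}{2\sqrt m}.
\end{equation}
The first lemma shows that good steps make few mistakes and stay near the initialization.

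\begin{lemma}\label{lem:perceptron}
Suppose $\|\phi_i\|\le G$ for all $i$, and steps $1,\dots,t$ are good. Then $Q_t\le40G^2R^2$ and $\|\theta_t-\theta_0\|\le\omega_R$. These steps contain at most $80G^2R^2$ mistakes.
\end{lemma}

\begin{proof}
Let $\vartheta$ attain the minimum in Definition~\ref{def:R}, and put $d_i=(1-y_i\langle\phi_i,\vartheta\rangle)_+$. Then $1\le G\|\vartheta\|+d_1\le\sqrt2GR$. Hence $G^2R^2\ge1/2$, and $\|\tilde\phi_i\|\le2G$ for $i\le t$.

The vector $O_i\sigma(z)$ is a block of $\phi_i$, so \eqref{eq:flat} gives $\sqrt m|f_i^0|\le\lambda/2$. By \eqref{eq:update} and \eqref{eq:good},
\[
y_i\langle\tilde\phi_i,g_{i-1}\rangle\le(G^2/\lambda)(\sqrt my_i\tilde f_i+\lambda)\le(G^2/\lambda)(\log(1/q_i)+\lambda).
\]
Now use $q\log(1/q)\le q\log N+1/N$ and $\lambda\ge\max(1,\log N)$. This gives $\|g_i\|^2-\|g_{i-1}\|^2\le G^2(8q_i+2/N)$, so $\|g_t\|^2\le G^2(8Q_t+2)$.

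Multiply $1\le y_i\langle\phi_i,\vartheta\rangle+d_i$ by $q_i$ and sum. By \eqref{eq:good} and Cauchy--Schwarz,
\[
Q_t\le\tfrac12Q_t+\langle g_t,\vartheta\rangle+\sum\nolimits_{i\le t}q_id_i\le\tfrac12Q_t+R\sqrt{\|g_t\|^2+G^2Q_t}.
\]
Thus $Q_t^2\le4G^2R^2(9Q_t+2)$. This gives $Q_t\le40G^2R^2$ if $Q_t\ge2$, and the same bound is trivial otherwise. It follows that $\|g_t\|^2\le324G^4R^2$, which is the claimed distance bound. Each mistake has $q_i\ge1/2$.
\end{proof}

The next lemma handles weight sharing. Let $W$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries. A \emph{query sequence} consists of vectors $a_1,\dots,a_r$, where $a_j$ is a function of $Wa_1,\dots,Wa_{j-1}$ and of side information independent of $W$.

\begin{lemma}\label{lem:query}
Let $V$ be the span of a query sequence of length $r$. Let $0<\epsilon\le1$ and $r\Lambda\le c\epsilon^2m$, with $c$ small enough. Each of the following statements is likely, simultaneously for all $a,a',x\in V$. Statements {\rm(a)} and {\rm(b)} fail with probability at most $Ce^{-c'\epsilon^2m}$.
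\begin{itemize}
\item[\rm(a)] $\|D(Wa)Wx\|\le(1+\epsilon)\bar\rho\|x\|$ and $\|\sigma(Wa)-\sigma(Wa')\|\le(1+\epsilon)\bar\rho\|a-a'\|$. If $\sigma(z)=\rho\max(z,sz)$ with $0\le s\le1$ and $a\ne0$, then also
\[
\|D(Wa)Wx\|\ge(1-\epsilon)\bar\rho\|x\|,\qquad\|D(Wa)\|_F\ge(1-\epsilon)\bar\rho\sqrt m .
\]
\item[\rm(b)] For a fixed set $I$ of at most $\epsilon^2m/9$ coordinates, $\|(Wx)_I\|\le\epsilon\|x\|$.
\item[\rm(c)] For $a\neq0$ and all $t\ge0$, at most $C(mt+r\Lambda)$ coordinates satisfy $\sqrt m|(Wa)_k|\le t\|a\|$.
\item[\rm(d)] Suppose the side information is $w$, and an initial segment of the sequence does not use it. If $D$ is a diagonal matrix determined by the answers to that segment and $\|D\|\le\rho$, then $|w^\top DWx|\le C\sqrt{r\Lambda/m}\,\|x\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the queries. Let $Y_j$ be the image under $W$ of the new unit direction at step $j$. If there is no new direction, let $Y_j$ be a fresh $\mathcal N(0,I/m)$ vector. Given the past and the side information, $W$ restricted to the unqueried directions still has its original law. So $Y=(Y_1,\dots,Y_r)$ has independent $\mathcal N(0,1/m)$ entries, and $Wx=Y\iota(x)$ on $V$ for a linear isometry $\iota:V\to\R^r$. It suffices to prove estimates for $Y$ that are uniform over $\R^r$.

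Statement (b), and the first bound of (a) in case (S), follow from \eqref{eq:sv}. For the other claims take an $m^{-2}$-net of the unit sphere, of size at most $e^{Cr\Lambda}$. When $\|Y\|\le2$, moving $x$ to the net changes each coordinate of $\sqrt mYx$ by at most $1/m$.

Let $\sigma(z)=\rho\max(z,sz)$. For net points $x,x'$ put $Z=\sqrt mYx$ and $Z'=\sqrt mYx'$. The symmetry $(Z,Z')\mapsto-(Z,Z')$ gives $\E[\sigma'(Z_k)^2Z_k'^2]=\E[\sigma'(Z_k)^2]=\bar\rho^2$. Replacing $Z_k$ by $Z_k\pm1/m$ changes these means by at most $Cm^{-1/2}$, by Cauchy--Schwarz. Bernstein's inequality and a union bound put all the corresponding averages over $k$ within $\epsilon\bar\rho^2/2$ of $\bar\rho^2$. Since $\sigma'$ is nonnegative, nondecreasing and invariant under positive scaling, these averages bracket those at points off the net, up to $Cm^{-2}$. This proves the bounds on $D(Wa)$. In both cases, the Lipschitz bound follows by integrating along the segment from $a'$ to $a$, which lies in $V$.

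For (c), fix a net point and $t\in\{1/m,2/m,\dots,2\}$. The count $X$ is binomial with mean at most $mt$, so $\Pr(X\ge2mt+x)\le e^{-x}$. Take $x=Cr\Lambda$ and a union bound. For general $t\le1$, round $t+1/m$ up to the grid. The case $t>1$ is trivial.

For (d), if $j$ is in the initial segment, then $w$ is independent of $DY_j$. Otherwise $Y_j$ is independent of $Dw$. In both cases it is likely that $|w^\top DY_j|\le C\sqrt{\Lambda/m}$ for all $j$. Hence $\|Y^\top Dw\|\le C\sqrt{r\Lambda/m}$.
\end{proof}

We now build the reference trajectory. The rest of this appendix concerns rows 1--4. Set
\[
(\zeta_0,r)=(1/m,\ S\Lambda)\ \text{ in rows 1--3},\qquad(\zeta_0,r)=(Cm^{-c},\ \sqrt m)\ \text{ in row 4}.
\]

\begin{lemma}\label{lem:ref}
There are vectors $\hat z_v=W_v\hat a_v$, each computed without $w$ by at most $r$ queries to $W_v$, such that $\|\hat z\|_*\le S$ and $\|\bW\xi+A\sigma(\hat z)-\hat z\|_*\le\zeta_0$. Put $\hat D=D(\hat z)$. For all $\zeta>0$ and all $z',z''$ within distance $\zeta$ of $\hat z_v$,
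\begin{equation}\label{eq:slope}
\|D(z',z'')-\hat D_v\|_F\le S\sqrt m\,\big(\zeta^\chi+\sqrt{r\Lambda/m}\big).
\end{equation}
\end{lemma}

\begin{proof}
In rows 1 and 3 take $\hat z=z$. The bound $\|z\|_*\le C^L$ follows by induction on the layer. A GNN cell needs one query, with the earlier layers as side information. An RNN cell needs at most $L$ queries.

In the contracting rows, fix $\epsilon\in(0,1]$ with $\bar\gamma=(1+4\epsilon)\gamma<1$. Define block vectors
\[
h^{[0]}=0,\qquad a^{[j]}=\xi+Mh^{[j-1]},\qquad h^{[j]}=\sigma(\bW a^{[j]}).
\]
Computing $h_v^{[j]}$ takes at most $1+b+\dots+b^{j-1}$ queries. Let $k=\lceil C\log m\rceil$ if $b=1$, and $k=\lfloor\frac12\log_2m\rfloor$ if $b=2$. For each $v$ and $1\le j<k$, apply Lemma~\ref{lem:query}(a) to the sequence that computes $h_v^{[j]}$ and $h_v^{[j+1]}$. Since $\rn M\le b\kappa$,
\[
\|h^{[j+1]}-h^{[j]}\|_*\le\bar\gamma\|h^{[j]}-h^{[j-1]}\|_* .
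\]
Take $\hat a=a^{[k]}$. Then $\|\hat z\|_*\le C$, and the residual $A(h^{[k]}-h^{[k-1]})$ has norm at most $C\bar\gamma^k\le\zeta_0$.

In case (S), \eqref{eq:slope} follows from the Lipschitz bound on $\sigma'$. In case (R) we first show that $\|\hat a_v\|\ge1/S$. For the recurrent models, $\hat a_v$ contains an input block of norm at least $\kappa\nu/2$. For the GNN, a standard Gaussian $Z$ has $\E\sigma(Z)=\rho(1-s)/\sqrt{2\pi}>0$. So it is likely that $\mathbf 1^\top\sigma(z_u)/\sqrt m\ge c\|a_u\|$ for every cell $u$. The weights $P_{jk}$ are nonnegative, and their row sums are at least $\nu$. Since $\|a_v\|\ge\mathbf 1^\top a_v/\sqrt m$, the smallest value of $\|a_v\|$ drops by a factor of at most $1/(c\nu)$ per layer.

Now let $t=\zeta^{2/3}$. An entry of $D(z',z'')-\hat D_v$ can be nonzero in only two ways. Either $|\hat z_{v,k}|\le t\|\hat a_v\|/\sqrt m$, or one of $z'_k,z''_k$ differs from $\hat z_{v,k}$ by more than this threshold. Lemma~\ref{lem:query}(c) bounds the first count by $C(mt+r\Lambda)$. The second count is at most $Sm\zeta^2/t^2=Smt$. This proves \eqref{eq:slope}.
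\end{proof}

Call a diagonal matrix $D=\operatorname{diag}(D_v)$ \emph{admissible} if $\|D\|\le\rho$ and, in the contracting rows, $\|D_v-\hat D_v\|_F\le\epsilon_0\sqrt m$ for all $v$. The constant $\epsilon_0$ is chosen in the next lemma. The lemma is uniform in $D$, so $D$ may depend on the weights in any way.

\begin{lemma}\label{lem:contract}
In the contracting rows there are constants $K$ and $\epsilon_0>0$ such that $\rn{(DA)^K}\le1/2$ for all admissible $D$. In rows 1--4, every admissible $D$ satisfies
\[
\rn{(I-AD)^{-1}}+\rn{(I-DA)^{-1}}\le S .
\]
\end{lemma}

\begin{proof}
In rows 1 and 3, let $\varrho_\ell$ be the largest block row sum of either inverse in layer $\ell$. Then $\varrho_\ell\le1+C\sum_{\ell'<\ell}\varrho_{\ell'}$, so $\varrho_\ell\le(1+C)^\ell$. In the contracting rows, the second claim follows from the first by the Neumann series and $(AD)^k=A(DA)^{k-1}D$.

It remains to prove the first claim. A block row of $(DA)^K$ is a sum over at most $b^K$ paths $v_0,\dots,v_K$, where $v_j$ is the parent of $v_{j-1}$ in slot $\pi_j\le b$. A path contributes $\kappa^K\Pi$, with
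\[
\Pi=D_{v_0}W^{(\pi_1)}D_{v_1}W^{(\pi_2)}\cdots D_{v_{K-1}}W^{(\pi_K)}.
\]
Fix a path, and take $\epsilon$ and $\bar\gamma$ as in the proof of Lemma~\ref{lem:ref}.

\emph{Discretizing $D$.} Round the entries of $D_{v_j}-\hat D_{v_j}$ toward zero to multiples of $\sqrt{\epsilon_0}$, and call the result $E_j$. Replacing each $D_{v_j}$ by $\hat D_{v_j}+E_j$ gives a product $\Pi'$ with $\|\Pi-\Pi'\|\le C^K\sqrt{\epsilon_0}$. Each $E_j$ has at most $\epsilon_0m$ nonzero entries, all bounded by $2\rho$. So the tuple $(E_j)$ lies in a deterministic family of size at most $\exp(CK\epsilon_0\log(1/\epsilon_0)m)$.

\emph{One direction.} Fix a tuple from this family and a unit vector $x$. First compute $\hat z_{v_0},\dots,\hat z_{v_{K-1}}$, and then compute $\Pi'x$ from right to left. This is a query sequence of length at most $K(r+1)$. Assume $\epsilon_0\le\epsilon^2/9$. By Lemma~\ref{lem:query}(a,b), each factor multiplies the norm by at most $(1+\epsilon)\bar\rho+2\rho\epsilon\le(1+4\epsilon)\bar\rho$. Hence
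\[
\|\Pi'x\|\le((1+4\epsilon)\bar\rho)^K
\]
except with probability $CKe^{-c_0m}$, where $c_0$ does not depend on $K$.

\emph{All directions.} Split the coordinates into $n_0$ groups of size at most $c_0m/8$, with $n_0$ bounded independently of $K$. The unit sphere of each group has a $1/2$-net of size at most $e^{c_0m/4}$. Choose $K$ so that $2\sqrt{n_0}\,\bar\gamma^K\le1/4$. Then choose $\epsilon_0$ so small that the family has size at most $e^{c_0m/4}$ and $(b\kappa C)^K\sqrt{\epsilon_0}\le1/4$. By a union bound, it is likely that
\[
\|\Pi'\|\le2\sqrt{n_0}\,((1+4\epsilon)\bar\rho)^K
\]
for every tuple. Summing over paths gives $\rn{(DA)^K}\le1/4+1/4$.
\end{proof}

An \emph{$\omega$-run} is a solution of
\[
\tilde z_v=(W_v+U_v)\tilde a_v,\qquad\tilde a=\xi+M\sigma(\tilde z),\qquad\|U_v\|\le\omega .
\]
The perturbation may differ from cell to cell. Write $\mathbf U=\operatorname{diag}(U_v)$, $D^0=D(z)$, $\tilde D=D(\tilde z)$ and $\bar D=D(\tilde z,z)$, and put
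\[
\varepsilon(\omega)=\sqrt\Lambda\,\big((\omega+\zeta_0)^\chi+\sqrt{r\Lambda/m}\big).
\]

\begin{lemma}\label{lem:shadow}
For all $\omega\le1/S$, every $\omega$-run satisfies $\|\tilde z\|_*,\|\tilde a\|_*\le S$ and $\|\tilde z-z\|_*,\|\tilde a-a\|_*\le S\omega$. Each $D\in\{D^0,\tilde D,\bar D\}$ is admissible, and for all $v$ and $x$,
\begin{equation}\label{eq:gate}
\|(D_v-\hat D_v)x\|\le S\,\varepsilon(\omega)\sqrt{m/\Lambda}\,\|x\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:slope}, there is a constant $\zeta_1\le1$ such that all slope matrices between points within $\zeta_1$ of $\hat z$ are admissible. Lemma~\ref{lem:ref} gives
\[
\tilde z-\hat z=AD(\tilde z,\hat z)(\tilde z-\hat z)+\mathbf U\tilde a+\hat e,\qquad\|\hat e\|_*\le\zeta_0 .
\]
We argue by induction on $v$. Suppose $\|\tilde z_u-\hat z_u\|\le\zeta_1$ for all $u<v$. Then $\|\tilde a_u\|\le S$ for $u\le v$. The equations up to cell $v$ involve only the slopes of cells $u<v$, which we complete to an admissible matrix using $\hat D$. Lemma~\ref{lem:contract} gives
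\[
\|\tilde z_v-\hat z_v\|\le S(\omega+\zeta_0),
\]
with $S$ independent of $v$. This is at most $\zeta_1$ for small $\omega$ and $m\ge m^\star(0)$, which closes the induction.

The frozen run is also an $\omega$-run. So $D^0$, $\tilde D$ and $\bar D$ are admissible. Inequality \eqref{eq:gate} follows from \eqref{eq:slope}, because $\|Ex\|\le\|E\|_F\|x\|_\infty$ for diagonal $E$. Finally,
\begin{equation}\label{eq:diff}
\tilde z-z=(I-A\bar D)^{-1}\mathbf U\tilde a
\end{equation}
has norm at most $S\omega$, and so does $\tilde a-a=M\bar D(\tilde z-z)$.
\end{proof}

\section{Generalization bound of GNN-based and RNN-based methods}\label{app:gnn}

\subsection{Useful lemmas}

Fix an example $i$. Let $H_v$ be the blocks of $O_i(I-D^0A)^{-1}$, and put $B_v=H_vD_v^0$. Thus $B_v$ is the Jacobian of the final hidden vector with respect to $z_v$. These matrices are independent of $w$, and $\sum_v\|H_v\|\le S$ by Lemma~\ref{lem:contract}. The block of $\phi_i$ belonging to a hidden matrix is $\sum_v(B_v^\top w)a_v^\top$, summed over the cells that use this matrix. The block belonging to $w$ is $O_i\sigma(z)$.

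\begin{lemma}\label{lem:norm}
In rows 1--3, $\|\phi_i\|\le G$ if $C_1$ is large enough.
\end{lemma}

\begin{proof}
In row 2 this is immediate, since $S$ is a constant. In rows 1 and 3, \eqref{eq:flat} gives
\[
\|B_v^\top w\|\le\max_k\|B_ve_k\|+C\|B_v\|\sqrt{\Lambda/m},
\]
where $e_k$ are the standard basis vectors. The last terms contribute at most $S\sqrt{\Lambda/m}\le\gamma^{L-1}$ to $\|\phi_i\|$ in total.

The vector $B_ve_k$ is obtained by propagating the tangent vector $D_v^0e_k$ forward. A later cell $u$ maps its tangent input $\dot a_u$ to $D_u^0W_u\dot a_u$. Both $a_u$ and $\dot a_u$ belong to a query sequence for $W_u$ of length at most $2L$. We apply Lemma~\ref{lem:query}(a) to it with $\epsilon=1/L$, and use $(1+1/L)^L\le3$.

For the GNN and a cell $v$ in layer $\ell$, we get $\|a_v\|\le3\tau\gamma^{\ell-1}$. Moreover, $\max_k\|B_ve_k\|$ is at most $\rho$ times the entry of $(\alpha I+(1+\epsilon)\bar\rho P)^{L-1-\ell}$ indexed by the root and the node of $v$. These entries sum to at most $3\gamma^{L-1-\ell}$. The final hidden vector has norm at most $3\gamma^{L-1}$. So each of the $L$ blocks of $\phi_i$ has norm at most $C\gamma^{L-1}$.

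For the RNN with $\gamma\ge1$, we get $\|h_\ell\|\le(1+\epsilon)\gamma\|h_{\ell-1}\|+C$. Hence $\|h_\ell\|,\|a_\ell\|\le CL\gamma^\ell$. Also $\max_k\|B_\ell e_k\|\le3\rho\gamma^{L-1-\ell}$. Summing over $\ell$ gives $\|\phi_i\|\le CL^2\gamma^{L-1}$.
\end{proof}

The next lemma shows that the gradient barely changes near the initialization.

\begin{lemma}\label{lem:grad}
In rows 1--3, if $\|\theta-\theta_0\|\le\omega\le1/S$, then
\[
\|\nabla f_i(\theta)-\phi_i\|\le S\varepsilon(\omega),\qquad
|f_i(\theta)-f_i^0-\langle\nabla f_i(\theta),\theta-\theta_0\rangle|\le S\varepsilon(\omega)\,\omega .
\]
\end{lemma}

\begin{proof}
The computation at $\theta$ is an $\omega$-run. Let $\tilde w$ be its output vector and $\tilde A=(\bW+\mathbf U)M$. For a unit direction $\dot\theta=(\dot\bW,\dot w)$,
\[
\langle\nabla f_i(\theta),\dot\theta\rangle=\dot w^\top O_i\sigma(\tilde z)+\tilde w^\top O_i\tilde D(I-\tilde A\tilde D)^{-1}\dot\bW\tilde a .
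\]
We have $\rn{\tilde A-A}\le S\omega$. By Lemmas~\ref{lem:contract} and~\ref{lem:shadow}, replacing $\sigma(\tilde z),\tilde w,\tilde A,\tilde a$ by their initial values costs at most $S\omega$. The remaining difference from $\langle\phi_i,\dot\theta\rangle$ is described by the identity
\[
\tilde D(I-A\tilde D)^{-1}-D^0(I-AD^0)^{-1}=(I-D^0A)^{-1}(\tilde D-D^0)(I-A\tilde D)^{-1}.
\]
Since $\|(I-A\tilde D)^{-1}\dot\bW a\|_*\le S$, that difference is at most
\[
S\sum\nolimits_v\|(\tilde D_v-D^0_v)H_v^\top w\|\le S\varepsilon(\omega)\sum\nolimits_v\|H_v\|\le S\varepsilon(\omega),
\]
by \eqref{eq:flat} and \eqref{eq:gate}. This proves the first claim.

The function $f_i$ is locally Lipschitz, and backpropagation gives its true gradient almost everywhere. Indeed, in case (R) each sign pattern makes all preactivations polynomial in $\theta$. Away from the zero sets of the finitely many nonzero polynomials that arise, the pattern is locally constant. Therefore $f_i(\theta)-\langle\phi_i,\theta\rangle$ is $S\varepsilon(\omega)$-Lipschitz on the ball. Together with the first claim, this gives the second.
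\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, rows 1--3}

Since $G\le S$, we have $\omega_R+\zeta_0\le S\Lambda(1+R)/\sqrt m$. Therefore
\[
\varepsilon(\omega_R)\le S\Lambda^{1/2+\chi}(1+R)^\chi m^{-\chi/2}+S\Lambda^{3/2}m^{-1/2}.
\]
For $C_2$ large enough, $m\ge m^\star(R)$ implies $\omega_R\le1/S$ and $S\varepsilon(\omega_R)\le1/(36R)$. Suppose the steps before $i$ are good. Lemmas~\ref{lem:perceptron} and~\ref{lem:norm} give $\|\theta_{i-1}-\theta_0\|\le\omega_R$, and Lemma~\ref{lem:grad} shows that step $i$ is good. By induction all steps are good, which proves \eqref{eq:mistakes}.

The passage to \eqref{eq:risk} is the same in all five rows. We no longer condition on the data. Put $\ell_i=\loss_i(\theta_{i-1})$ and $p_i=\E[\ell_i\mid\mathcal D_1^{i-1}]$. Then
\[
\E[e^{-\ell_i}\mid\mathcal D_1^{i-1}]=1-(1-e^{-1})p_i\le e^{-p_i/2}.
\]
So $\exp\sum_{i\le t}(p_i/2-\ell_i)$ is a supermartingale. With probability at least $1-\delta/2$, Markov's inequality gives $\sum_ip_i\le2\sum_i\ell_i+2\log(2/\delta)$. Combine this with \eqref{eq:mistakes} and Assumption~\ref{as:drift}. \qed

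\section{Generalization bound of memory-based method}\label{app:memory}

\subsection{Useful lemmas}

A stop-gradient update moves preactivations in a direction close to $\hat D_uw$ for some cell $u$. The next lemma shows that the output hardly sees such a direction after one or more recurrent steps.

\begin{lemma}\label{lem:path}
In the contracting rows, consider an $\omega$-run with $\omega\le1/S$ and a path $v_0,\dots,v_k$ with $1\le k\le\log_2m$. If $x=w$, or $x=\hat D_uw$ for some cell $u$, then
\[
\big|w^\top\bar D_{v_0}W^{(\pi_1)}\bar D_{v_1}\cdots W^{(\pi_k)}\bar D_{v_k}x\big|\le C^k\varepsilon(\omega).
\]
\end{lemma}

\begin{proof}
Replace the matrices $\bar D_{v_j}$ by $\hat D_{v_j}$ one at a time, from left to right. At each replacement, the row vector on the left is $w^\top B$, where $B$ is independent of $w$ and $\|B\|\le C^k$. The vector on the right has norm at most $C^k$. By \eqref{eq:flat} and \eqref{eq:gate}, the total cost is at most $C^k\varepsilon(\omega)$.

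To evaluate the resulting product, first compute the at most $k+2$ reference states involved. This does not use $w$. Then multiply from right to left. Altogether this is a query sequence of length at most $(k+2)r+k$. Lemma~\ref{lem:query}(d), with $D=\hat D_{v_0}$, bounds the product by $C^k\sqrt{r\Lambda/m}\le C^k\varepsilon(\omega)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, rows 4 and 5}

Let $v(i)$ be the labelled write of step $i$, and let $w_i$ be the output vector after step $i$. For a write $u$, let $W+U_u$ be the hidden matrix in use when $u$ is written. Put $\omega=\omega_R$. The width condition makes $\omega$ smaller than any required constant. In row 4 it also gives $\omega\le m^{-1/4}$, and hence $\varepsilon(\omega)\le C\Lambda m^{-c}$.

\smallskip\noindent\textbf{Step 1: stability.}
In row 4, Lemma~\ref{lem:shadow} applies to the training run for as long as $\|U_u\|\le\omega$.

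In row 5 we use that stop-gradient training never multiplies by $W^\top$. So the whole frozen run, followed by the whole training run, is a query sequence for $W$. It has length at most $2n$ and side information $w$, which the frozen preactivations do not use. Fix $\epsilon\in(0,1]$ with $\bar\gamma=(1+\epsilon)\gamma/\sqrt2<1$. The two parents occupy orthogonal blocks, so $\|Mx\|_*\le\kappa\sqrt2\|x\|_*$. Lemma~\ref{lem:query}(a) gives $\|\sigma(z)\|_*\le\bar\gamma\|\sigma(z)\|_*+C$, so the frozen run is bounded by a constant.

Consider an initial segment of writes on which $\|U_u\|\le\omega$, and let $d$ be the maximum of $\|\sigma(\tilde z_u)-\sigma(z_u)\|$ on it. Lemma~\ref{lem:query}(a) gives $d\le\bar\gamma d+\rho\omega(C+d)$, so $d\le C\omega$. Hence $\tilde a-a$ and $\tilde z-z$ have norm at most $C\omega$ on this segment. The proof of \eqref{eq:slope} applies with $\hat z=z$, $\zeta_0=0$ and $r=n$. With these choices, \eqref{eq:gate} holds on the segment as well.

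In both rows, $\phi_i=(D^0_vwa_v^\top,\sigma(z_v))$ with $v=v(i)$. Thus $\|\phi_i\|\le G$ for a large enough constant $C_1$.

\smallskip\noindent\textbf{Step 2: isolating the stale memories.}
Suppose the steps before $i$ are good, and let $v=v(i)$. By Lemma~\ref{lem:perceptron}, $\|U_u\|\le\omega$ for all $u\le v$, and $Q_{i-1}\le40G^2R^2$. The gradient used by SGD is
\[
\tilde\phi_i=(\tilde D_vw_{i-1}\tilde a_v^\top,\ \sigma(\tilde z_v)).
\]
By Step 1, \eqref{eq:flat} and \eqref{eq:gate}, $\|\tilde\phi_i-\phi_i\|\le C\varepsilon(\omega)$. Since $\tilde z_v-z_v=U_v\tilde a_v+W(\tilde a_v-a_v)$, we have the identity
\[
\tilde f_i-f_i^0-\langle\tilde\phi_i,\theta_{i-1}-\theta_0\rangle
=(\bar D_vw-\tilde D_vw_{i-1})^\top U_v\tilde a_v+\mathcal E,\qquad
\mathcal E=w^\top\bar D_vW(\tilde a_v-a_v).
\]
The first term is at most $C\varepsilon(\omega)\omega$ in absolute value. The term $\mathcal E$ is the effect of training on the stored memories. Norm bounds alone give only $|\mathcal E|\le C\omega$, which is not enough for \eqref{eq:good}.

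\smallskip\noindent\textbf{Step 3: row 5.}
We have $\|W(\tilde a_v-a_v)\|\le C\omega$. So replacing $\bar D_v$ by $D_v^0$ changes $\mathcal E$ by at most $C\varepsilon(\omega)\omega$. The vector $\tilde a_v-a_v$ lies in the span of the query sequence of Step 1. Lemma~\ref{lem:query}(d) therefore gives
\[
|\mathcal E|\le C\omega\big(\varepsilon(\omega)+\sqrt{n\Lambda/m}\big)\le C\varepsilon(\omega)\omega .
\]
Here $\varepsilon(\omega)=\sqrt\Lambda\,\omega^\chi+\Lambda\sqrt{n/m}$. For $m\ge m^\star(R)$ we get $C\varepsilon(\omega)\le1/(36R)$, so step $i$ is good.

\smallskip\noindent\textbf{Step 4: row 4.}
By \eqref{eq:diff},
\[
\mathcal E=\sum\nolimits_{k\ge1}w^\top\bar D_v\big[(A\bar D)^k\mathbf U\tilde a\big]_v .
\]
Let $k_0=\lfloor c_1\log m\rfloor$ for a small constant $c_1$. By Lemma~\ref{lem:contract}, the terms with $k>k_0$ contribute at most $C2^{-k_0/K}\omega$.

For the other terms we use the form of the updates. By \eqref{eq:update}, for every $u\le v$,
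\[
U_u\tilde a_u=\sum\nolimits_{j<i}c_{uj}\,\tilde D_{v(j)}w_{j-1},\qquad
\sum\nolimits_j|c_{uj}|\le\frac{C\lambda Q_{i-1}}{G^2\sqrt m}\le CR\omega .
\]
Each $\tilde D_{v(j)}w_{j-1}$ is within $C\varepsilon(\omega)$ of $\hat D_{v(j)}w$. Expand $(A\bar D)^k$ into at most $2^k$ paths, and apply Lemma~\ref{lem:path} to each path and each $j$. That lemma holds for all paths and cells at once, so the dependence of $c_{uj}$ on the weights does not matter. We obtain
\[
|\mathcal E|\le C\omega\big(2^{-k_0/K}+RC^{k_0}\varepsilon(\omega)\big)\le C(1+R)\Lambda m^{-c_2}\omega
\]
for a constant $c_2>0$, provided $c_1$ is small enough. For $m\ge(C_2(1+R)\Lambda)^{C_2}$, both conditions in \eqref{eq:good} follow.

In both rows, induction shows that all steps are good. Lemma~\ref{lem:perceptron} gives \eqref{eq:mistakes}, and \eqref{eq:risk} follows as in Appendix~\ref{app:gnn}. \qed

\subsection{Proof of Corollary~\ref{cor}}

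Both models are contracting, and $\varepsilon(0)\le C\Lambda m^{-c}$. By Lemma~\ref{lem:query}(a), $\|\hat D_v\|_F\ge c\sqrt m$. With \eqref{eq:flat} and \eqref{eq:gate}, this gives $w^\top D_v^0w=\|D^0_vw\|^2\ge c$ for every cell.

For the memory-based method, let $\vartheta$ equal $w(x^\star)^\top$ in the block $W^{(3)}$ and zero elsewhere. Then
\[
y_i\langle\phi_i,\vartheta\rangle=\kappa\,w^\top D^0_{v(i)}w\cdot y_i\langle x^\star,x_i^{\rm last}\rangle\ge c\mu .
\]
For the RNN, let $\vartheta$ equal $w(W^{(0)}x^\star)^\top$ in the block $W^{(2)}$ and zero elsewhere. Then
\[
\langle\phi_i,\vartheta\rangle=\kappa\sum\nolimits_\ell w^\top B_\ell w\,\langle W^{(0)}x^\star,W^{(0)}x_\ell\rangle .
\]
By \eqref{eq:sv}, it is likely that each inner product is within $C\sqrt{\Lambda/m}$ of $\langle x^\star,x_\ell\rangle$. After multiplication by $y_i$, the term $\ell=L-1$ is therefore at least $c\mu$. Split the other terms at distance $k_0$ from the end, as in Step 4. Lemma~\ref{lem:contract}, and Lemma~\ref{lem:path} with $\omega=0$, bound their total by $C\Lambda m^{-c}$.

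In both cases $\|\vartheta\|\le4$, and all margins are at least $c\mu$ at the stated width. Hence $R\le C/\mu$, and Theorem~\ref{thm:main} applies. \qed

\section{Lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $e_0,\dots,e_{k+1}$ be the standard basis of $\R^{k+2}$. We construct inputs $X^{(0)},\dots,X^{(k)}$ whose gradients have a Gram matrix $\succeq c\Gamma^2I$ with probability tending to $1$. All limits are in probability as $m\to\infty$.

(i) Let $X^{(j)}$ be one node with feature $e_j$ and a self-loop of weight $\tau$. Then $f=\gamma^{L-1}w^\top W^{(L-1)}\cdots W^{(1)}e_j$. By \eqref{eq:sv}, the forward vectors at each layer become orthonormal, and the backward vectors have norm tending to $1$. Each of the $L$ parameter blocks thus contributes $\gamma^{2(L-1)}I$ to the limiting Gram matrix.

(ii) Fix a position $\ell$. Let $X^{(j)}$ have event $e_j$ there and $e_{k+1}$ elsewhere, and let $B^{(j)}$ be its Jacobian $B_\ell$. Propagate each column of $D^0_\ell$ forward as in Lemma~\ref{lem:norm}, now using the lower bounds of Lemma~\ref{lem:query}(a). This gives
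\[
\|B^{(j)}\|_F/\sqrt m\ge(1-o(1))\,\bar\rho\,\gamma^{L-1-\ell}.
\]
By \eqref{eq:flat}, the same bound holds for $\|B^{(j)\top}w\|$. The columns of $W^{(0)}$ become orthonormal, and so does their dual basis $(x_j^*)$. For $j,j'\le k$,
\[
\nabla_{W^{(2)}}f(X^{(j)})\,x^*_{j'}=\kappa\,\mathbf 1\{j=j'\}\,B^{(j)\top}w .
\]
Applying a linear combination of these gradients to $x_0^*,\dots,x_k^*$ shows that the Gram matrix is $\succeq(1-o(1))\gamma^{2(L-\ell)}I$. Take $\ell=L-1$ if $\gamma\le1$, and $\ell=1$ otherwise.

(iii) Let $X^{(j)}$ be one interaction, with edge feature $e_j$, between two fresh nodes with zero features. The gradient in $W^{(3)}$ is $\kappa D(\kappa W^{(3)}e_j)we_j^\top$. These matrices are orthogonal, and their norms tend to $\kappa\bar\rho$.

(iv) Let two such nodes interact $T$ times with edge feature $e_j$, and update both simultaneously. Their common memory satisfies $h^j_t=\rho\kappa W(h^j_{t-1},h^j_{t-1},e_j)$. By Lemma~\ref{lem:query}(a), $W$ is asymptotically an isometry on the span of these finitely many queries. So the Gram matrix of $(h_t^j)_j$ tends to $c_tI$, where $c_0=0$ and $c_t=\rho^2(2c_{t-1}+1)/3$. Hence $c_T\ge\frac12(\gamma^2/2)^T$. The vector $h^j_T$ is the gradient in $w$.

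In each case, every labelling of the $k+1$ inputs is interpolated by some $\vartheta$ with $\|\vartheta\|^2\le C(k+1)/\Gamma^2$. So every sample consistent with a labelling has $R^2\le Ck/\Gamma^2$.

We finish with the rare-points argument of \cite{ehkv}. Give each of $X^{(1)},\dots,X^{(k)}$ probability $1/(2N)$, and give the remaining mass to $X^{(0)}$. The family consists of all labellings. Examples are i.i.d.\ and share no nodes, so $\Delta=0$. Draw the labelling uniformly at random. Each rare input is absent from the sample with probability $(1-1/(2N))^N\ge1/2$. Any learner then misclassifies it with probability at least $1/2$. The average error is therefore at least $k/(8N)$, and some labelling attains this. \qed

\subsection{Discussion on the scaling of the earlier bound}

\begin{proposition}\label{prop:counter}
Use the loss $\psi(y_if_i)$ and a step size $\eta=\mathcal O(\sqrt{\mathrm{FLA}}/(m\sqrt N))$, as in \cite{cong}. For every $N$ there is an i.i.d.\ problem for the GNN with $L=2$ and $\rho=\tau=1$ that has the following property. For all large $m$, with probability at least $0.49$, we have $\mathrm{FLA}\le3$ and every iterate has error at least $1/2$.
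\end{proposition}

For large $N$ this contradicts \eqref{eq:old}, which is asserted for all large $m$ with failure probability at most $1/e$.

\begin{proof}
Take $\sigma(z)=z$ and a single node with a self-loop of weight $1$, so that $f=w^\top Wx$. Let $y=1$ and $x=(1,x')/\sqrt2$, with $x'$ uniform on the unit sphere of $\R^N$. The $N$ inputs are almost surely linearly independent, so $JJ^\top$ is invertible. Put $\sqrt2\,w/\|w\|^2$ in the first column of the block $W$ and zero elsewhere. This direction interpolates the labels, so $\mathrm{FLA}\le2/\|w\|^2\to2$.

Fix $N$ and let $m\to\infty$. The gradients are bounded near the initialization, so all iterates stay within $\mathcal O(1/m)$ of $\theta_0$. Hence $\sqrt m\,W_i^\top w_i=\sqrt m\,W^\top w+o(1)$ for all $i\le N$. The right-hand side converges in law to $\mathcal N(0,I_{N+1})$. With probability tending to $1/2$, the first coordinate is therefore negative for all iterates. By the symmetry of $x'$, each iterate then has $f<0$ with probability at least $1/2$.
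\end{proof}

\end{document}
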